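# On the Information Dimension of Multipath Gaussian Processes When Block Length and Precision Grow Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantize $k$ samples of a stationary multivariate Gaussian process with step size $1/m$, and divide their entropy by $k\log m$. Geiger and Koch showed that this ratio tends to the average rank $d$ of the spectral density if first $k$ and then $m$ tend to infinity. The opposite order gives a value $d'$ that can be larger. This paper determines the joint limits for *multipath* processes. These have a bounded spectral density whose range is spanned, on each of finitely many bands, by finite sums of complex exponentials. If $(\log m)/k\to\alpha\in(0,\infty)$, the ratio converges to a number $d_\alpha$ given by an obstacle problem for nested holomorphic families of subspaces. It is shown that $d_\alpha$ runs from $d$ to $d'$, and its first correction at $\alpha=0$ is computed. Consequently, for a multipath process with $d\ne d'$, the average-rank formula holds in the joint limit if and only if $\log m=o(k)$.

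## I. Introduction

Rényi [1] defined the information dimension of a random variable through the growth of its entropy under fine quantization. For a stationary $L$-variate process $\{\mathbf X_t\}$, the corresponding ratio
$$r(k,m)\triangleq\frac{H([\mathbf X_1^k]_m)}{k\log m}$$
depends on a block length $k$ and a precision $m$. Geiger and Koch [2], [3] studied the information dimension rate $d\triangleq\lim_m\lim_k r(k,m)$. For Gaussian processes with spectral distribution function $F$, they proved [2, Th. 2] that
$$d=\int_{-1/2}^{1/2}\operatorname{rank}F'(\theta)\,\mathrm d\theta.\tag{1}$$
Jalali and Poor [4] considered $d'\triangleq\lim_k\lim_m r(k,m)$ instead. The two quantities can differ [3]. For example, white noise paired with a fractionally delayed copy of itself has $d=1$ and $d'=2$.

Any measurement has finite $k$ and finite $m$. It is therefore natural to ask how long a block must be for (1) to apply, and what replaces (1) for shorter blocks.

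We answer both questions for multipath Gaussian processes (Definition 1), which include multiband sources observed through rational filters and real delays. The transition occurs when $\log m$ is proportional to $k$, and Theorem 1 gives the limit throughout this regime. Whereas (1) involves only the rank of $F'$, this limit depends on how the analytic continuations of its ranges on different bands intersect. Theorem 2 evaluates both ends of the transition. As a side result, we obtain the distribution of the exponentially small eigenvalues of the associated block Toeplitz matrices.

The proof borrows from two other fields. From complex geometry we take Donaldson's functional [5], its connection with spectral factorization [6], and the extraction of nested subspaces from rescaled logarithms of Hermitian metrics [7]. A related limit appears in singular perturbation theory [8]. From value distribution theory we adapt Steinmetz's reduction of moving targets to fixed ones [9].

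## II. Notation and Preliminaries

### A. Notation

Logarithms are natural, and $[x]_m\triangleq\lfloor mx\rfloor/m$ acts componentwise. We write $A^*$ for the conjugate transpose, $\preceq$ for the semidefinite order, and $\Pi_V$ for the orthogonal projection onto $V$.

Throughout, $\{\mathbf X_t\}$ is real, stationary, and Gaussian, and $F$ is absolutely continuous with bounded derivative. The autocovariance at lag $\tau$ is $\int e^{-\imath2\pi\tau\theta}F'(\theta)\,\mathrm d\theta$. The covariance matrix of $\mathbf X_1^k$ is $C_k$.

We set $z=e^{\imath2\pi\zeta}$ for $\zeta\in\mathbb C$, so real frequencies correspond to the unit circle $\mathbb T$. The mean of $f$ over $\mathbb T$ is $\langle f\rangle$. The Wirtinger derivatives in $z$ are $\partial$ and $\bar\partial$, and $\iint$ is the area integral over the $z$-plane. By conformal invariance, $\iint|\nabla f|^2$ may also be computed on the cylinder $\zeta\in\mathbb C/\mathbb Z$.

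An *$\varepsilon$-cutoff* is a Lipschitz function $0\le\chi\le1$ with compact support in $\mathbb C\setminus\{0\}$, equal to one for $\varepsilon\le|z|\le1/\varepsilon$, and with $\iint|\nabla\chi|^2\le\varepsilon$. It can be chosen piecewise linear in $\log|z|$.

A *holomorphic family* is a holomorphic map into the Grassmannian of subspaces of some fixed dimension. On a connected domain, the span of finitely many holomorphic vectors has constant dimension off a discrete set. It extends holomorphically across that set, as is seen by removing the common zeros of its Plücker coordinates. The same holds for sums, intersections, and linear images of holomorphic families. We always use these extensions.

### B. Entropy and Toeplitz Determinants

**Lemma 1.** Uniformly in $m$,
$$H([\mathbf X_1^k]_m)=\tfrac12\log\det(I+m^2C_k)+O(k).$$

*Proof.* Let $Z=\lfloor m\mathbf X_1^k\rfloor$, and let $Y$ be $m\mathbf X_1^k$ plus independent standard Gaussian noise. The determinant term equals $I(\mathbf X_1^k;Y)$, and
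$$H(Z)-I(\mathbf X_1^k;Y)=H(Z|Y)-I(\mathbf X_1^k;Y|Z).$$
The last term is at most $\frac{kL}2\log2$. Moreover, $H(Z|Y)\le\sum_iH(Z_i-\lfloor Y_i\rfloor)=O(k)$, because these integer variables have bounded second moments. ∎

In particular, $d'=\lim_k\operatorname{rank}(C_k)/k$.

Let $\mathcal P_k$ be the space of row vectors of polynomials in $z$ of degree less than $k$. For a positive definite weight $W$ on $\mathbb T$, put $\|p\|_W^2\triangleq\langle pWp^*\rangle$. Let $D_k(W)$ be the log-determinant of the Gram matrix of the monomial basis of $\mathcal P_k$. Then
$$\log\det(I+m^2C_k)=D_k(I+m^2F').\tag{2}$$
For an orthonormal basis $(p_i)$ of $\mathcal P_k$, define $B_k\triangleq\sum_ip_i^*p_i$ and $\bar B_k\triangleq B_k/\max(1,|z|)^{2(k-1)}$. We have
$$v^*B_k(z)v=\max_{\|p\|_W=1}|p(z)v|^2,\qquad D_k-D_{k-1}=-\log\det B_k(0),\tag{3}$$
where $D_0=0$. The second identity holds because $B_k(0)$ is the first diagonal block of the inverse Gram matrix.

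## III. Univariate Processes

Let $L=1$, and let $F'$ be positive exactly on a finite union of intervals $\mathcal A$. If $(\log m)/k\to\alpha\in(0,\infty)$, then
$$\frac{H([X_1^k]_m)}{k^2}\to\inf\Big\{\langle\lambda\rangle+\frac1{4\pi}\iint|\nabla\lambda|^2:\ \lambda\ge0,\ \lambda\ge\alpha\text{ on }\mathcal A\Big\}.\tag{4}$$
In view of Lemma 1, this is a reformulation of known results. Slepian [10] found the exponentially small eigenvalues for a single band, and Landau and Widom [11] described the transition region for several bands in continuous time. Determinant asymptotics of the type (4) belong to weighted potential theory; see Berman and Boucksom [12]. Finski [13] treated exponentially small eigenvalues for general scalar symbols.

These results extend to processes with independent components. However, three sources that occupy different bands and reach two sensors from pairwise distinct directions cannot be separated by a change of coordinates.

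The block Toeplitz theorems in [14], [15] concern a fixed invertible symbol, while the condition number of $I+m^2F'$ can grow exponentially in $k$. The closest precedent we know is the theory of Hankel singular values and rational approximation of Parfenov [16] and Gonchar and Rakhmanov [17]. It corresponds to one source, two sensors, and an analytic filter.

## IV. Multivariate Processes

An *exponential sum* is a finite sum $\sum_\tau c_\tau e^{\imath2\pi\tau\zeta}$ with real exponents $\tau$.

**Definition 1 (Multipath Process).** The process is a *multipath process* if there are points $-\frac12=\theta_0<\dots<\theta_J=\frac12$ and matrices $G_1,\dots,G_J$ of exponential sums such that
$$\mathcal R(\theta)\triangleq\operatorname{range}F'(\theta)=\operatorname{range}G_j(\theta)$$
for almost every $\theta\in\mathcal I_j\triangleq[\theta_{j-1},\theta_j]$. We allow $G_j=0$.

For example, take finitely many independent sources as in Section III. Let each reach each sensor along finitely many paths, with a real delay and a stable rational filter on every path. Clearing denominators shows that the output is a multipath process.

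The next definition replaces the function $\lambda$ in (4). It applies to any measurable family of subspaces $\mathcal R(\theta)\subseteq\mathbb C^L$.

**Definition 2 (Covers).** A *patch* $(f,V)$ consists of a Lipschitz weight $f\ge0$ on the Riemann sphere and a holomorphic family $V$ of subspaces of $\mathbb C^L$ on a neighborhood of the support of $f$. It is *active* where $f>0$. A finite collection of patches $(f_a,V_a)$ is an *$\alpha$-cover* of $\mathcal R$ if:

1. at every point, the active subspaces are totally ordered by inclusion;
2. for almost every $\theta$ with $\mathcal R(\theta)\ne0$, the active subspaces containing $\mathcal R(\theta)$ have total weight at least $\alpha$.

The *levels* and the *cost* of the collection are
$$\lambda_i\triangleq\sum_{a:\,\dim V_a\ge i}f_a,\qquad \sum_{i=1}^L\Big(\langle\lambda_i\rangle+\frac1{4\pi}\iint|\nabla\lambda_i|^2\Big).\tag{5}$$
Let $\mathcal E_{\mathcal R}(\alpha)$ be the infimum of the cost over all $\alpha$-covers, and put $d_\alpha\triangleq\mathcal E_{\mathcal R}(\alpha)/\alpha$.

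An active $i$-dimensional subspace must follow its analytic continuation until $\lambda_i$ meets $\lambda_{i+1}$. The levels thus have to move whenever the range changes from one holomorphic family to another, even if its dimension stays the same.

**Lemma 2 (Bounds and Monotonicity).** The function $\alpha\mapsto d_\alpha$ is continuous and nondecreasing on $(0,\infty)$, and $d\le d_\alpha\le L$.

*Proof.* Every $\alpha$-cover satisfies $\sum_i\lambda_i\ge\alpha\dim\mathcal R$ almost everywhere on $\mathbb T$, and the single patch $(\alpha,\mathbb C^L)$ costs $\alpha L$. Multiplying all weights by $t$ gives $\mathcal E_{\mathcal R}(t\alpha)\le\max(t,t^2)\mathcal E_{\mathcal R}(\alpha)$. Hence $d_\alpha$ is nondecreasing and $d_\alpha/\alpha$ is nonincreasing, which implies continuity. ∎

## V. Joint Limits for Gaussian Processes

**Theorem 1.** Let $\{\mathbf X_t\}$ be a multipath Gaussian process. If $k\to\infty$ and $(\log m)/k\to\alpha\in(0,\infty)$, then
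$$r(k,m)\to d_\alpha.$$
The bound $\limsup r(k,m)\le d_\alpha$ holds for every stationary Gaussian process with a bounded spectral density.

*Proof.* See Appendix A. ∎

Write $\operatorname{rk}G$ for the maximal rank of $G(\zeta)$ over $\zeta\in\mathbb C$. With $G_{J+1}(\zeta)\triangleq G_1(\zeta-1)$, define
$$N_j\triangleq2\operatorname{rk}[\,G_j\ \ G_{j+1}\,]-\operatorname{rk}G_j-\operatorname{rk}G_{j+1},\qquad N\triangleq\sum_{j=1}^JN_j.$$
Thus $N_j$ is the dimension of the sum of the two holomorphic families that meet at $\theta_j$, minus the dimension of their intersection.

**Theorem 2.** For a multipath Gaussian process,
$$d_\alpha=d+\frac N{2\pi^2}\,\alpha\log\frac1\alpha+O(\alpha)\quad\text{as }\alpha\downarrow0,\tag{6}$$
and $d_\alpha\to d'$ as $\alpha\to\infty$. Moreover, $d=d'$ if and only if $N=0$.

*Proof.* See Appendix B. ∎

For $L=1$, the integer $N$ counts the band edges, and the constant in (6) agrees with [10], [11]. For $L\ge2$, it also detects changes that leave the range continuous. For instance, the directions $(1,0)$ and $(1,(\cos2\pi\theta-\cos2\pi\theta_j)^n)$ give $N_j=2$, however large $n$ is.

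**Corollary 1.** Consider a multipath Gaussian process, and let $k,m\to\infty$.

1. If $N=0$, then $r(k,m)\to d$.
2. If $N>0$, then $r(k,m)\to d$ if and only if $\log m=o(k)$.
3. If $k=o(\log m)$, then $r(k,m)\to d'$.

*Proof.* Let $h_k(x)\triangleq\sum_i(x+\frac12\log\sigma_i)^+$, where $\sigma_i$ are the positive eigenvalues of $C_k$. By Lemma 1, the entropy equals $h_k(\log m)+O(k)$, and $h_k(0)=O(k)$. By convexity, $(h_k(x)-h_k(0))/x$ is nondecreasing, and it is at most $\operatorname{rank}C_k$.

Compare $x=\log m$ with $x=\alpha k$. If $\log m=o(k)$, Theorem 1 gives $\limsup r\le d_\alpha$ for every $\alpha>0$. Also $\liminf r\ge d$, since the block entropy per sample is at least the entropy rate. Hence $r\to d$ by (6). If $k=o(\log m)$, then $d_\alpha\le\liminf r\le\limsup r\le d'$ for every $\alpha$, so $r\to d'$.

The remaining assertions follow by passing to subsequences on which $(\log m)/k$ converges in $[0,\infty]$. Indeed, Lemma 2 and Theorem 2 show that $d_\alpha=d$ for all $\alpha$ if $N=0$, and that $d<d_\alpha\le d'$ for all $\alpha$ if $N>0$. ∎

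**Corollary 2.** For a multipath process, $\mathcal E_{\mathcal R}$ is convex. Wherever it is differentiable,
$$\frac1k\,\#\{\text{eigenvalues of }C_k\text{ that are at least }e^{-2\alpha k}\}\to\mathcal E_{\mathcal R}'(\alpha).$$

*Proof.* The left-hand side is the right derivative of the convex function $\alpha\mapsto h_k(\alpha k)/k^2$, which converges pointwise to $\mathcal E_{\mathcal R}$. ∎

## VI. Complex Gaussian Processes

As in [2], we regard a complex process as a real process with $L=2$. In the following case the whole curve $d_\alpha$ can be identified. Let $d_\alpha^{\rm hb}$ be the curve of the univariate process with band $[-\frac14,\frac14]$.

**Corollary 3.** Let a bivariate multipath Gaussian process have $\operatorname{rank}F'=1$ almost everywhere. Suppose that the points $\theta_j$ with $N_j>0$ are $M\ge1$ equally spaced points modulo one. Then
$$d_\alpha=2\,d^{\rm hb}_{M\alpha/2},\qquad\alpha>0.$$

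*Proof.* Using $\varepsilon$-cutoffs, we may restrict all infima to weights with compact support on the cylinder. Cut the cylinder into $M$ vertical strips of width $1/M$ centered at the given points.

Let $\gamma$ be the infimum of $\int u\,\mathrm d\theta+\frac1{4\pi}\iint|\nabla u|^2$ on one closed strip, over $u\ge0$ with $u\ge\alpha$ on the right half of its real segment. Reflection in a side of the strip and rescaling give the half-band problem, so
$$2\gamma=(2/M)^2\,(M\alpha/2)\,d^{\rm hb}_{M\alpha/2}.$$
It remains to show that $\mathcal E_{\mathcal R}(\alpha)=2M\gamma$.

Given an $\alpha$-cover, define $b$ in each strip by (14) below. Here $b$ equals $\pm(\lambda_1-\lambda_2)$ or $0$. The functions $u_\pm=(\lambda_1+\lambda_2\pm b)/2$ are nonnegative. They are at least $\alpha$ on the right and left half of the segment, respectively. Their sum is $\lambda_1+\lambda_2$, and
$$|\nabla u_+|^2+|\nabla u_-|^2\le|\nabla\lambda_1|^2+|\nabla\lambda_2|^2.$$
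Each strip therefore costs at least $2\gamma$.

Conversely, take a competitor $u$ and its mirror image $\check u$ in the center line. Repeat $\lambda_1=\max(u,\check u)$ and $\lambda_2=\min(u,\check u)$ in all strips. Give $\mathbb C^2$ the weight $\lambda_2+\varepsilon$. Between consecutive center lines, give the continuation of $\mathcal R$ the weight $(\lambda_1-\lambda_2-\varepsilon)^+$. This is an $\alpha$-cover, and its cost tends to $2M$ times that of $u$ as $\varepsilon\downarrow0$. ∎

**Remark.** The case $M=1$ includes every process whose real part is white noise and whose imaginary part is a non-integer delay of it. The case $M=2n$ includes $\sum_{i=0}^ne^{\imath\phi_i}S_{i,t}$, where the independent real sources $S_i$ occupy the frequencies within $1/(4n)$ of $\pm i/(2n)$ and consecutive phases differ modulo $\pi$. The curve depends neither on the delay nor on the phases.

## VII. Conclusion

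For multipath Gaussian processes, the dimensions of Geiger–Koch and Jalali–Poor are the endpoints of one continuous curve, parameterized by $(\log m)/k$ and determined by (5). When the endpoints differ, the average-rank formula applies precisely when the block length is of larger order than $\log m$. For other bounded spectral densities we have proved only the upper bound in Theorem 1.

## Appendix A: Proof of the Main Result

By Lemma 1 and (2), we must show that $D_k(W)/(2k^2)\to\mathcal E_{\mathcal R}(\alpha)$ for $W=I+m^2F'$. We use the functional $\mathcal M$ and Lemmas 3–5 of Appendix C. After the upper bound, we prove the lower bound for ranges of a special form and then reduce the general case to that form.

### A. The Upper Bound

Fix an $\alpha$-cover and put $s=\sum_af_a\Pi_{V_a}$. This is a Lipschitz Hermitian matrix function with eigenvalues $\lambda_i\ge0$. Almost everywhere on $\mathbb T$, the space $\mathcal R$ lies in the span of the eigenvectors with eigenvalue at least $\alpha$. Since $F'$ is bounded, $W\preceq e^{o(k)}e^{2ks}$. Lemma 4(b) yields
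$$D_k(W)\le2k^2\sum_i\langle\lambda_i\rangle+\mathcal M(e^{-2ks})+o(k^2).\tag{7}$$

If $v$ is a holomorphic section of $V$, differentiating $\Pi_Vv=v$ gives $(\bar\partial\Pi_V)v=0$. Together with $\Pi_V^2=\Pi_V$, this shows that
$$\bar\partial\Pi_V=\Pi_V(\bar\partial\Pi_V)(I-\Pi_V).$$

At almost every point, inactive weights have zero gradient. Choose an orthonormal basis adapted to the active subspaces. Then $\sum_a(\bar\partial f_a)\Pi_{V_a}$ is diagonal with entries $\bar\partial\lambda_i$. The $(i,j)$ entry of $\sum_af_a\bar\partial\Pi_{V_a}$ vanishes unless $\lambda_i>\lambda_j$. In that case its modulus is at most $(\lambda_i-\lambda_j)\max_a\|\bar\partial\Pi_{V_a}\|$, with the maximum over active patches.

Since $\psi(-x)\le1/x$ for $x>0$, the latter entries contribute $O(k)$ to (17). Hence
$$\mathcal M(e^{-2ks})=\frac{k^2}{2\pi}\sum_i\iint|\nabla\lambda_i|^2+O(k).$$
Inserting this in (7) and minimizing over covers proves the upper bound. Definition 1 was not used.

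### B. The Lower Bound for Uniformly Rotating Ranges

Let $E(\zeta)$ be a diagonal matrix with entries $e^{\imath2\pi\mu_i\zeta}$, $\mu_i\in\mathbb R$. Suppose that
$$\mathcal R(\theta)=E(\theta)\mathcal Y_j\ \text{ on }\mathcal I_j,\qquad W=I+m^2\Pi_{\mathcal R},\tag{8}$$
where the $\mathcal Y_j$ are fixed subspaces. This weight need not come from a real process. We claim that
$$\liminf\frac{D_k(W)}{2k^2}\ge\mathcal E_{\mathcal R}(\alpha).\tag{9}$$
Pass to a subsequence attaining the limit inferior, and define
$$s_k(\zeta)\triangleq-\frac1{2k}\log\big(E(\zeta)^*\bar B_k(z)E(\zeta)\big).$$

*Step 1: Compactness.* From $I\preceq W\preceq2m^2I$ we obtain $(2m^2)^{-1}I\preceq\bar B_k\preceq kI$. Thus the eigenvalues of $s_k$ lie in $[-o(1),\alpha+o(1)]$, locally uniformly.

For $p\in\mathcal P_k$ and $\delta\in\mathbb C$, put $p_\delta(z)=p(e^{\imath2\pi\delta}z)E(\delta)\in\mathcal P_k$. The function $p_\delta(z)E(\zeta)$ is the translate of $p(z)E(\zeta)$ by $\delta$. Apply Lemma 5 to $g=Ev$, with $v$ in an orthonormal basis of $\mathcal Y_j$. Since also $\|p_\delta\|_I\le e^{O(k|\delta|)}\|p\|_I$, we get
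$$\|p_{\delta_k}\|_W\le e^{o(k)}\|p\|_W$$
uniformly in $p$, whenever $\delta_k\to0$.

By (3), for every $\varepsilon>0$ there is therefore a $\delta>0$ such that, for all large $k$,
$$e^{-2ks_k(\zeta')}\preceq e^{2k\varepsilon}e^{-2ks_k(\zeta)},\qquad|\zeta-\zeta'|\le\delta.\tag{10}$$
The logarithm and the powers with exponent in $[0,1]$ are operator monotone [18, Ch. V]. Taking logarithms in (10) shows that $(s_k)$ is asymptotically equicontinuous. A subsequence thus converges locally uniformly to a continuous $s$ with $0\preceq s\preceq\alpha I$. Let $\lambda_1\ge\dots\ge\lambda_L$ be its eigenvalues, and put $\lambda_{L+1}=0$.

*Step 2: The subspaces.* Raise (10) to the power $t/(2k)$ and let $k\to\infty$. This gives
$$e^{-ts(\zeta')}\preceq e^{t\varepsilon}e^{-ts(\zeta)}\quad\text{for every }t>0.$$
The eigenvectors of $s$ with eigenvalue at least $x$ span
$$\mathcal V_x\triangleq\{v:\ v^*e^{-ts}v=O(e^{-tx})\text{ as }t\to\infty\}.$$
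Hence $\mathcal V_x(\zeta)\subseteq\mathcal V_{x-\varepsilon}(\zeta')$. It follows that the span $U_i$ of the first $i$ eigenvectors is locally constant on $\{\lambda_i>\lambda_{i+1}\}$.

The matrix $E(1)$ is unitary, and $s(\zeta+1)=E(1)^*s(\zeta)E(1)$. Thus $\lambda_i$ and $V_i\triangleq EU_i$ are functions of $z\in\mathbb C\setminus\{0\}$. The families $V_i$ are holomorphic, and they are nested wherever they are defined.

Let $\theta\in\mathcal I_j$, and let $v\in\mathcal Y_j$ be a unit vector. Lemma 5 and (3) give $v^*e^{-2ks_k(\theta)}v\le e^{-2k\alpha+o(k)}$. By Jensen's inequality, $v^*e^{-ts(\theta)}v\le e^{-t\alpha}$ for every $t>0$. Hence $\mathcal Y_j\subseteq\mathcal V_\alpha(\theta)$. The pairs $(\lambda_i-\lambda_{i+1},V_i)$ therefore satisfy both conditions of Definition 2.

*Step 3: The cost.* By fact (F2) of Appendix C, there is a flat field $Q_k$ of order $k-1$ such that $Q_k^{-1}$ and $W$ induce the same norm on $\mathcal P_k$. By Lemma 4(a),
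$$D_k(W)=-k\langle\log\det Q_k\rangle+\mathcal M(Q_k).$$
By (19), the eigenvalues of $-\frac1{2k}\log Q_k$ converge to the $\lambda_i$, locally uniformly off $\mathbb T\cup\{0,\infty\}$.

The function $\log\det Q_k$ is harmonic in the unit disc, so its mean may be computed on any circle of radius $\rho<1$. Letting first $k\to\infty$ and then $\rho\uparrow1$ shows that
$$-\frac1{2k}\langle\log\det Q_k\rangle\to\sum_i\langle\lambda_i\rangle.$$
By the inequality in (17) and the lower semicontinuity of the Dirichlet integral,
$$\lim\frac{D_k(W)}{2k^2}\ge\sum_i\Big(\langle\lambda_i\rangle+\frac1{4\pi}\iint|\nabla\lambda_i|^2\Big).\tag{11}$$
Here the integrals are first taken off $\mathbb T$. Since the $\lambda_i$ are continuous across $\mathbb T$, they have square-integrable weak gradients on all of $\mathbb C\setminus\{0\}$.

*Step 4: Regularization.* Let $\chi$ be an $\varepsilon$-cutoff. The function $\chi\cdot(\lambda_i-\lambda_{i+1}-\varepsilon)^+$ has compact support in the domain of $V_i$. Mollify it to a function $f_i$ with the same property, with error at most $\varepsilon$ in the uniform and Dirichlet norms.

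The patches $(f_i,V_i)$ and $(2L\varepsilon,\mathbb C^L)$ form an $\alpha$-cover. As $\varepsilon\downarrow0$, its cost tends to the right-hand side of (11). This proves (9).

### C. Reduction to Uniformly Rotating Ranges

Return to $W=I+m^2F'$, and let $\mathcal T$ be the set of exponents occurring in the $G_j$. The group generated by $\mathcal T$ is free abelian of finite rank. Taking a large box in it, we find finite sets $\Lambda'\subseteq\Lambda\subset\mathbb R$ with
$$\Lambda'+\mathcal T\subseteq\Lambda$$
whose cardinalities $\ell'$ and $\ell$ have ratio arbitrarily close to one.

Identify $v=(v_\mu)_{\mu\in\Lambda}\in\mathbb C^{\ell L}$ with the $\mathbb C^L$-valued function $v[\zeta]=\sum_\mu v_\mu e^{\imath2\pi\mu\zeta}$. Let $E(\zeta)$ multiply block $\mu$ by $e^{\imath2\pi\mu\zeta}$. Let $\mathcal Y_j$ be spanned by the functions $e^{\imath2\pi\mu\zeta}g(\zeta)$, where $\mu\in\Lambda'$ and $g$ is a column of $G_j$. Define $\tilde{\mathcal R}$ and $\tilde W$ by (8). We shall show that
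$$D_k(\tilde W)\le\ell D_k(W)+o(k^2)\tag{12}$$
and
$$\mathcal E_{\tilde{\mathcal R}}(\alpha)\ge\ell'\,\mathcal E_{\mathcal R}(\alpha).\tag{13}$$
Together with (9), these give $\liminf D_k(W)/(2k^2)\ge(\ell'/\ell)\mathcal E_{\mathcal R}(\alpha)$, which proves Theorem 1.

*Proof of (12).* Write $\mathsf D=z\frac{\mathrm d}{\mathrm dz}=\frac1{\imath2\pi}\frac{\mathrm d}{\mathrm d\zeta}$. For $\mu\in\Lambda$, let $\kappa_\mu$ be a polynomial equal to one at $\mu$ and zero on the rest of $\Lambda$. Given $p\in\mathcal P_n$ with $n\le k$, put
$$P=\big(\kappa_\mu(\mathsf D+\nu)p\big)_{\nu\in\Lambda}.$$
Then $P$ has degree less than $n$, and $P(0)$ equals $p(0)$ in block $\mu$ and zero elsewhere. Moreover,
$$P(z)E(\zeta)v=\kappa_\mu(\mathsf D)\big(p(z)v[\zeta]\big).$$

By Definition 1, $F'\succeq wG_jG_j^*$ on $\mathcal I_j$ for some measurable $w$ that is positive almost everywhere. For unit vectors $v\in\mathcal Y_j$, Lemma 5 therefore bounds $m|p(z)v[\zeta]|$ by $e^{o(k)}\|p\|_W$ within distance $1/k$ of $\mathcal I_j$. By Cauchy's estimate, applying $\kappa_\mu(\mathsf D)$ costs only a fixed power of $k$. The same is true of the unweighted norm of $P$. Thus $\|P\|_{\tilde W}\le e^{o(k)}\|p\|_W$.

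By (3), the kernel $\tilde B_n$ of $\tilde W$ satisfies
$$\tilde B_n(0)\succeq e^{-o(k)}\operatorname{diag}\big(B_n(0),\dots,B_n(0)\big),$$
uniformly in $n\le k$. Taking log-determinants and summing over $n$ gives (12).

*Proof of (13).* For $0\le q<\ell$, define $\pi_qv=\sum_\mu\mu^qv_\mu$, so that $\pi_qE(\zeta)v=\mathsf D^qv[\zeta]$. Put $\mathcal Z_q=\bigcap_{i<q}\ker\pi_i$. Then $\mathcal Z_0=\mathbb C^{\ell L}$, and $\mathcal Z_\ell=0$ by the invertibility of Vandermonde matrices.

Take an $\alpha$-cover $(f_a,V_a)$ of $\tilde{\mathcal R}$. Since supports are compact, we may split the patches so that each $V_a$ has a connected domain. Define holomorphic families in $\mathbb C^L$ by
$$V_a^{(q)}\triangleq\pi_q(V_a\cap\mathcal Z_q).$$
This operation preserves inclusions, and $\sum_q\dim V_a^{(q)}=\dim V_a$. Now
$$\sum_i\lambda_i=\sum_af_a\dim V_a,\qquad \sum_i|\nabla\lambda_i|^2=\sum_{a,a'}\min(\dim V_a,\dim V_{a'})\,\nabla f_a\cdot\nabla f_{a'}.$$
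Only simultaneously active pairs contribute to the last sum, almost everywhere, and such pairs are nested. The costs of the $\ell$ collections $(f_a,V_a^{(q)})_a$ therefore add up to the cost of the given cover.

Let $q<\ell'$ and $\theta\in\mathcal I_j$. There is an exponential sum $h$ with exponents in $\Lambda'$ such that $\mathsf D^ih(\theta)=0$ for $i<q$ and $\mathsf D^qh(\theta)=1$. For a column $g$ of $G_j$, let $v\in\mathcal Y_j$ represent $hg$. Then
$$E(\theta)v\in\tilde{\mathcal R}(\theta)\cap\mathcal Z_q,\qquad\pi_qE(\theta)v=g(\theta).$$
Hence $V_a\supseteq\tilde{\mathcal R}$ implies $V_a^{(q)}\supseteq\mathcal R$ at almost every frequency. The first $\ell'$ collections are thus $\alpha$-covers of $\mathcal R$, and the others have nonnegative cost. This proves (13). ∎

## Appendix B: Proof of Theorem 2

We work in the variable $\zeta$. Adding partition points does not change $N$, so we assume $J\ge3$. For a given $j$, let $\mathcal R_-$ and $\mathcal R_+$ be the holomorphic families spanned by $G_j$ and $G_{j+1}$.

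### A. The Upper Bound in (6)

Consider the vertical strip between the midpoints of the two intervals adjacent to $\theta_j$. On it, fix a function $0\le u\le1$, locally Lipschitz away from $\theta_j$, such that:

- $u=0$ on the left side of the strip and on the real axis to the left of $\theta_j$;
- $u=1$ on the right side and on the real axis to the right of $\theta_j$;
- $u=1-|\arg(\zeta-\theta_j)|/\pi$ near $\theta_j$.

Let $\chi$ vanish within distance $\alpha$ of the partition points and for $|\operatorname{Im}\zeta|\ge2$. Let it equal one where that distance is at least $2\alpha$ and $|\operatorname{Im}\zeta|\le1$, and interpolate linearly. Assign the following weights:

| Subspace | Weight |
|---|---|
| $\mathcal R_-$ | $\alpha\chi(1-2u)^+$ |
| $\mathcal R_+$ | $\alpha\chi(2u-1)^+$ |
| each of $\mathcal R_-\cap\mathcal R_+$ and $\mathcal R_-+\mathcal R_+$ | $\alpha\chi\min(u,1-u)$ |
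| $\mathbb C^L$ | $\alpha(1-\chi)$ |

Joining the weights across adjacent strips gives an $\alpha$-cover with $\sum_i\langle\lambda_i\rangle=\alpha d+O(\alpha^2)$. Where $\chi=1$, we have $\sum_i|\nabla\lambda_i|^2=N_j\alpha^2|\nabla u|^2$. The region $\chi<1$ contributes $O(\alpha^2)$ to the Dirichlet integrals.

Since $|\nabla u|=1/(\pi|\zeta-\theta_j|)$ near $\theta_j$, the Dirichlet part of the cost in this strip is $\frac{N_j}{2\pi^2}\alpha^2\log\frac1\alpha+O(\alpha^2)$. Summing over $j$ gives the upper bound.

### B. The Lower Bound in (6)

Fix an $\alpha$-cover and an index $j$ with $N_j>0$. Lift the patches to the $\zeta$-plane and put
$$b\triangleq\sum_af_a\big(\dim(V_a\cap\mathcal R_+)-\dim(V_a\cap\mathcal R_-)\big).\tag{14}$$
By the convention of Section II, these dimensions are locally constant. Hence $b$ is locally Lipschitz.

At a generic point, complete the active subspaces to a full flag. Along this flag, the dimensions of the intersections with $\mathcal R_+$ and $\mathcal R_-$ increase in steps of zero or one. Both increase whenever the intersection with $\mathcal R_+\cap\mathcal R_-$ does. Thus $\nabla b=\sum_i\epsilon_i\nabla\lambda_i$ with $\epsilon_i\in\{0,\pm1\}$, and at most $N_j$ of the $\epsilon_i$ are nonzero. Consequently,
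$$|\nabla b|^2\le N_j\sum_i|\nabla\lambda_i|^2\quad\text{almost everywhere}.\tag{15}$$

On the real axis, let $\eta\triangleq\sum_i\lambda_i-\alpha\dim\mathcal R\ge0$. By the covering condition, the nonzero active subspaces other than $\mathcal R$ have total weight at most $\eta$. If $\mathcal R\ne0$, the weight of $\mathcal R$ itself differs from $\alpha$ by at most $\eta$. Therefore, for almost every $\rho\le c$,
$$b(\theta_j+\rho)-b(\theta_j-\rho)\ge\alpha N_j-2L\bar\eta(\rho),$$
where $\bar\eta(\rho)=\eta(\theta_j+\rho)+\eta(\theta_j-\rho)$ and $c$ is one third of the smallest interval length.

Apply the Cauchy–Schwarz inequality on both semicircles of radius $\rho$ about $\theta_j$, and use (15). For $L\alpha<c$, the annulus $L\alpha<\rho<c$ contributes at least
$$\int_{L\alpha}^c\frac{\alpha^2N_j-4L\alpha\bar\eta(\rho)}{2\pi^2\rho}\,\mathrm d\rho\ \ge\ \frac{N_j\alpha^2}{2\pi^2}\log\frac c{L\alpha}-\int_0^c\bar\eta(\rho)\,\mathrm d\rho$$
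to the Dirichlet part of the cost. The discs of radius $c$ about the partition points are disjoint. The linear part of the cost is $\alpha d+\langle\eta\rangle$, which absorbs the subtracted terms. This proves (6).

### C. The Limit as $\alpha\to\infty$

We may assume that some $G_j$ is nonzero. Let $n_*$ be the generic dimension of the span of the columns of all $G_j(\zeta+n)$, $n\in\mathbb Z$.

Write each column of $G_j$ as a finite sum $\sum_{\tau\in[0,1)}e^{\imath2\pi\tau\zeta}g_\tau(z)$, with Laurent polynomial vectors $g_\tau$. By a Vandermonde argument, its integer translates span the same space as the $g_\tau$. The total span thus has a generic basis of $n_*$ Laurent polynomial vectors. Requiring $p\in\mathcal P_k$ to annihilate them imposes at most $n_*k+O(1)$ linear conditions and forces $pF'p^*=0$ almost everywhere. With Lemma 1 and Theorem 1, we obtain
$$d_\alpha\le d'\le n_*.$$

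Conversely, take an $\alpha$-cover of cost at most $2L\alpha$. On $\{\lambda_i>\lambda_{i+1}\}$, where $\lambda_{L+1}=0$, its active $i$-dimensional subspaces define one holomorphic family $V_i$.

Form a connected graph $\Gamma$ on the cylinder from a horizontal circle at a height in $(0,1)$ and one vertical segment down to each $\mathcal I_j$. By Fubini's theorem and the Cauchy–Schwarz inequality, we can choose $\Gamma$ so that all levels have oscillation $O(\sqrt\alpha)$ on it. We choose the feet of the segments outside the null sets of Definitions 1 and 2 and outside the zeros of the nonzero $G_j$. We also avoid the countably many points where an inclusion $V_i\supseteq\operatorname{range}G_j$ holds without holding identically nearby.

Call $i$ *persistent* if $\lambda_i>\lambda_{i+1}$ throughout $\Gamma$. The other gaps are $O(\sqrt\alpha)$ on $\Gamma$. For each nonzero $G_j$, consider the persistent indices $i$ for which $V_i\supseteq\operatorname{range}G_j$ at the $j$-th foot. Their gaps sum to at least $\alpha-O(\sqrt\alpha)$ everywhere on $\Gamma$. These index sets are upward closed among the persistent indices, so the smallest is contained in all the others.

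For $i$ in that smallest set, analytic continuation along $\Gamma$ shows that $V_i$ contains the columns of every $G_j(\zeta+n)$. Hence $i\ge n_*$, and $\lambda_{n_*}\ge\alpha-O(\sqrt\alpha)$ on $\Gamma$. The means of $\lambda_{n_*}$ on the horizontal circle and on $\mathbb T$ differ by $O(\sqrt\alpha)$. It follows that $d_\alpha\ge n_*-O(\alpha^{-1/2})$, so $d_\alpha\to d'=n_*$.

If $N=0$, all $G_j(\zeta+n)$ have the same generic range, and $n_*=d$. If $N>0$, then (6) gives $d<d_\alpha\le d'$ for small $\alpha$. ∎

## Appendix C: Auxiliary Results

A *field* is a Lipschitz map $Q$ from the Riemann sphere to the positive definite matrices. The next lemma collects known properties of Donaldson's functional [5], [7]. We include the proof to fix the normalization and the regularity.

**Lemma 3.** There is a functional $\mathcal M$ on fields with $\mathcal M(I)=0$ such that, along smooth paths,
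$$\frac{\mathrm d}{\mathrm dt}\mathcal M(Q)=\frac1\pi\operatorname{Re}\iint\operatorname{tr}(\Omega\,\bar\partial\xi),\qquad\Omega=Q^{-1}\partial Q,\quad\xi=Q^{-1}\dot Q.\tag{16}$$
It is convex along the path $Qe^{t\xi}$, $\xi=\log(Q^{-1}Q_1)$, joining any two fields $Q$ and $Q_1$. If $s$ is Lipschitz and Hermitian with ordered eigenvalues $\lambda_i$, then
$$\mathcal M(e^{-s})=\frac1\pi\iint\sum_{i,j}\psi(\lambda_j-\lambda_i)\,|(\bar\partial s)_{ij}|^2\ \ge\ \frac1{8\pi}\sum_i\iint|\nabla\lambda_i|^2.\tag{17}$$
Here $\psi(x)=\int_0^1(1-t)e^{tx}\,\mathrm dt$, and entries refer to an orthonormal eigenbasis of $s$ at the point in question.

*Proof.* In a two-parameter family of fields, put $\xi_i=Q^{-1}\partial_{t_i}Q$. Then
$$\partial_{t_i}\Omega=\partial\xi_i+[\Omega,\xi_i],\qquad\partial_{t_1}\xi_2-\partial_{t_2}\xi_1=-[\xi_1,\xi_2].$$
In the exterior derivative of the one-form (16), the commutators cancel. What remains is a multiple of the real part of $\iint\operatorname{tr}(\partial\xi_1\bar\partial\xi_2-\partial\xi_2\bar\partial\xi_1)$, which vanishes by Stokes' theorem. The set of fields is convex, so $\mathcal M$ exists.

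Along $Q_t=Qe^{t\xi}$ we have $Q_t\xi=\xi^*Q_t$. Applying $\partial$ gives $\partial\xi+[\Omega_t,\xi]=Q_t^{-1}(\bar\partial\xi)^*Q_t$. Hence, in the Frobenius norm,
$$\frac{\mathrm d^2}{\mathrm dt^2}\mathcal M(Q_t)=\frac1\pi\iint\|Q_t^{1/2}(\bar\partial\xi)Q_t^{-1/2}\|^2\ge0.$$
Integrating twice with $Q=I$ and $\xi=-s$ gives the equality in (17).

For the inequality, keep only the terms with $\lambda_i=\lambda_j$, for which $\psi=\frac12$. Almost everywhere, the partial derivatives of the eigenvalues are the eigenvalues of the corresponding partial derivative of $s$, compressed to the eigenspaces. The retained squared entries thus sum to $\frac14\sum_i|\nabla\lambda_i|^2$. ∎

We use two classical facts.

**(F1)** A positive definite matrix trigonometric polynomial of degree at most $n$ equals $\Phi_+^*\Phi_+=\Phi_-^*\Phi_-$ on $\mathbb T$. Here $\Phi_\pm$ is a matrix polynomial of degree at most $n$ in $z^{\pm1}$ that is invertible for $|z^{\pm1}|\le1$. Each factor is unique up to a constant unitary matrix on the left [19].

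The field equal to $\Phi_+^*\Phi_+$ inside $\mathbb T$ and to $\Phi_-^*\Phi_-$ outside is called *flat of order $n$*. It is then also flat of every larger order.

**(F2)** If a weight induces a norm on $\mathcal P_{n+1}$, the same norm is induced by the inverse of a positive definite trigonometric polynomial of degree at most $n$. This is the autoregressive, or Bernstein–Szegő, approximation [20].

The next lemma expresses the constant in the Szegő–Widom theorem [14] through $\mathcal M$.

**Lemma 4.** (a) If $Q$ is flat of order $n$, then
$$D_n(Q^{-1})=-n\langle\log\det Q\rangle+\mathcal M(Q),\tag{18}$$
and the kernel of the weight $Q^{-1}$ satisfies
$$\big(1-\min(|z|,|z|^{-1})^2\big)\bar B_{n+1}\preceq Q\preceq\bar B_{n+1}.\tag{19}$$

(b) For every field $Q$ and every $k$,
$$D_k(Q^{-1})\le-k\langle\log\det Q\rangle+\mathcal M(Q).$$

*Proof.* (a) We have $\|p\|_{Q^{-1}}^2=\langle|p\Phi_\pm^{-1}|^2\rangle$. Thus the rows of $\Phi_+$ are an orthonormal basis of $\mathcal P_{n+1}\ominus z\mathcal P_n$, and those of $z^n\Phi_-$ are one of $\mathcal P_{n+1}\ominus\mathcal P_n$. This gives the Christoffel–Darboux identities
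$$B_{n+1}=\Phi_+^*\Phi_++|z|^2B_n=B_n+|z|^{2n}\Phi_-^*\Phi_-.\tag{20}$$
They imply $\max(1,|z|^2)B_n\preceq B_{n+1}$, and then (19).

Let $\Delta$ be the radial derivative of $Q$ on $\mathbb T$ from inside, minus that from outside. Differentiating (20) radially gives $B_n=nQ-\Delta/2$ on $\mathbb T$.

Off $\mathbb T$, the matrix $\Omega=\Phi_\pm^{-1}\partial\Phi_\pm$ is holomorphic, and it is $O(|z|^{-2})$ at infinity. The inner and outer values of $z\Omega$ on $\mathbb T$ differ by $Q^{-1}\Delta/2$. For any variation of a flat field, Stokes' theorem therefore turns (16) into
$$\dot{\mathcal M}=\tfrac12\big\langle\operatorname{tr}(Q^{-1}\Delta\,Q^{-1}\dot Q)\big\rangle.\tag{21}$$
On the other hand,
$$\dot D_n=-\big\langle\operatorname{tr}(B_nQ^{-1}\dot QQ^{-1})\big\rangle=-n\big\langle\operatorname{tr}(Q^{-1}\dot Q)\big\rangle+\dot{\mathcal M}.$$
Integrating along the flat fields with boundary values $(1-t)I+tQ$ proves (18), provided that this path is smooth.

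To check smoothness, normalize $\Phi_+(0)$ to be positive definite. The map $\Phi_+\mapsto\Phi_+^*\Phi_+|_{\mathbb T}$ then acts between real spaces of equal dimension. If $\dot\Phi_+$ lies in the kernel of its derivative, then $A=\dot\Phi_+\Phi_+^{-1}$ is holomorphic in the disc and skew-Hermitian on $\mathbb T$, hence constant. The normalization gives $A\Phi_+(0)+\Phi_+(0)A=0$, so $A=0$. The inverse function theorem applies, and likewise for $\Phi_-$.

(b) Replace $Q$ by its Fejér means with respect to rotation. These converge uniformly, and their gradients converge in $L^2$. Integrating (16) along the straight segment from $I$ shows that $\mathcal M$ converges too. We may thus assume that $Q$ agrees on $\mathbb T$ with a flat field $Q_0$ of some order $n\ge k$.

By (21), the derivative of $\mathcal M$ at $Q_0$ vanishes along the path of Lemma 3 from $Q_0$ to $Q$. Convexity gives $\mathcal M(Q_0)\le\mathcal M(Q)$. For $j\le n$, (3) and (20) give
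$$D_j-D_{j-1}\ge-\log\det B_{n+1}(0)=-\log\det Q_0(0)=-\langle\log\det Q\rangle.$$
Hence $D_k+k\langle\log\det Q\rangle\le D_n+n\langle\log\det Q\rangle=\mathcal M(Q_0)$. ∎

**Lemma 5.** Let $\mathcal I$ be a nondegenerate compact real interval, let $w>0$ almost everywhere on $\mathcal I$, and let $g$ be a column vector of exponential sums. Suppose that $(\log m)/k\to\alpha\in(0,\infty)$ and $\delta_k\to0$. Uniformly over $p\in\mathcal P_k$ and $\zeta$ within distance $|\delta_k|$ of $\mathcal I$,
$$m^2|p(z)g(\zeta)|^2\le e^{o(k)}\Big(\|p\|_I^2+m^2\int_{\mathcal I}|pg|^2w\,\mathrm d\theta\Big).$$

*Proof.* It suffices to consider subsequences $p_k$ and $\zeta_k\to\zeta_*\in\mathcal I$ for which the bracket equals one. The functions
$$u_k=\max\big(-\alpha,\ k^{-1}\log|p_kg|\big)$$
are continuous and subharmonic, and $u_k\le7|\operatorname{Im}\zeta|+o(1)$. By Chebyshev's inequality and the positivity of $w$, they converge to $-\alpha$ in Lebesgue measure on $\mathcal I$.

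Apply the Poisson inequality to $u_k-7|\operatorname{Im}\zeta|$ in each half-plane. For nonreal $\zeta$, it gives
$$\limsup u_k(\zeta)\le7|\operatorname{Im}\zeta|-\alpha\,\omega(\zeta),$$
where $\omega$ is the harmonic measure of $\mathcal I$ in that half-plane.

A locally bounded sequence of subharmonic functions has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $u$ [21, Th. 3.2.12]. The sub-mean inequality on shrinking discs yields $u\le-\alpha$ in the interior of $\mathcal I$. This extends to the endpoints, because a segment is non-thin at each of its points [22, Th. 3.8.3].

Finally, $\limsup u_k(\zeta_k)$ is at most the mean of $u$ over any disc centered at $\zeta_*$. Shrinking the disc gives $\limsup u_k(\zeta_k)\le u(\zeta_*)\le-\alpha$, as required. ∎
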